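# Linear Expansions of Thresholds Accelerate ℓ₁-Regularized Least Squares in Every Symmetric Norm at Once

Claude

*Autonomous unpublished manuscript*

***Abstract*—The iterative linear expansion of thresholds (*i*-LET) minimizes $\|\mathbf y-\mathbf{Ac}\|_2^2+\lambda\|\mathbf c\|_1$, $\mathbf c\in\mathbb R^D$, by repeatedly fitting a few linear weights. We ask what is gained by adding thresholds to the expansion, and show that suitable thresholds make the algorithm adapt to the geometry of the problem. Start from zero and solve each small fitting problem exactly. With the previous iterate and one soft-threshold of the accumulated gradients, the objective error obeys FISTA's $1/n^2$ bound up to a constant, without any step size. With $\lceil\log_2D\rceil$ explicit thresholds, it is $O(\Lambda^2\log^2D/n^2)$, where $\Lambda$ is the largest value of $\|\mathbf{Ac}\|_2$ over the signed permutations of a minimizer. A single deterministic run thus achieves the $1/n^2$ rate in every symmetric norm, up to the factor $\log^2 D$, without being given a norm, a Lipschitz constant or a radius. Both bounds remain valid when the fit is replaced by a problem whose size depends only on the number of thresholds. Finally, the permutations are necessary: no deterministic method that accesses the matrix only through products with $\mathbf A^{\mathrm T}\mathbf A$ satisfies the analogous bound with sign changes alone.**

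***Index Terms*—Image restoration, sparsity, linear expansion of thresholds (LET), subspace optimization, acceleration, symmetric norms, majorization.**

## I. INTRODUCTION

### A. Problem description

Wavelet-based restoration leads to the criterion

$$J(\mathbf c)=\|\mathbf y-\mathbf{Ac}\|_2^2+\lambda\|\mathbf c\|_1,\qquad \lambda\ge0,\tag{1}$$

where $\mathbf A\in\mathbb R^{M\times D}$, $D\ge2$, is the product of a distortion matrix and a wavelet synthesis. We make no assumption on $\mathbf A$, and denote by $\mathbf c^\star$ any minimizer of $J$.

The *i*-LET algorithm of Pan and Blu [1] minimizes $J$ at each iteration over the span of a few vectors, one of which is the previous iterate. They prove convergence of the criterion, without a rate, when the span also contains a "generalized gradient". By analogy with denoising [2], they attribute the quality of an expansion to the number of its elements. Their theorem, however, gives the same conclusion for two elements as for twenty. What can be proved for a longer expansion?

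One clue is that the steepest descent direction for an $\ell_p$ norm, $1<p<\infty$, is a pointwise function of the gradient. Fitting the weights of several pointwise functions might therefore do the work of choosing a norm.

To make this precise, partition the indices into subbands $I_1,\dots,I_B$, where $B=1$ is allowed. Let $\mathcal G$ be the group of signed permutations that preserve each subband, and define

$$\Lambda(\mathbf u)=\max_{\boldsymbol\Pi\in\mathcal G}\|\mathbf A\boldsymbol\Pi\mathbf u\|_2.\tag{2}$$

Every $\mathcal G$-invariant norm $\|\cdot\|_X$ satisfies

$$\Lambda(\mathbf u)\le\|\mathbf A\|_{X\to2}\,\|\mathbf u\|_X.\tag{3}$$

If $\mathbf u$ is nonzero on each subband, equality holds for the norm whose unit ball is the convex hull of $\mathcal G\mathbf u$. For $B=1$, the invariant norms are the *symmetric* norms. Our question is whether a short expansion of thresholds can reach an error of about $\Lambda(\mathbf c^\star)^2/n^2$, although the best norm depends on the unknown solution.

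### B. Earlier approaches

In the Euclidean norm, FISTA [3] started from zero has error at most $4\|\mathbf A\|_{2\to2}^2\|\mathbf c^\star\|_2^2/(n+1)^2$. Subband-dependent step sizes, computed in advance from $\mathbf A$, are used in [4], [5].

Acceleration in another *prescribed* norm relies on a suitable prox-function [6], [7]. For $\ell_p$ with $p>2$, the rate falls to $n^{-1-2/p}$, which is essentially optimal for general smooth functions [8]. Accelerated forms of AdaGrad [9], [10], combined with the little Grothendieck inequality, recover $n^{-2}$ for least squares in $\ell_\infty$ when a radius is supplied. Garber [11] obtains unaccelerated rates that exploit the sparsity of the solution.

Adaptation to the best member of a finite family of norms is studied in [12]. The Frank–Wolfe method adapts to all norms on a given feasible set, at the rate $1/n$ [13].

Subspace minimization accelerates *smooth* problems when the subspace contains a weighted sum of past gradients. This idea goes back to Nemirovski and Yudin [14] and underlies [15], [16]. For (1), Zibulevsky [17] reports that subspace methods outperform FISTA experimentally and points out that the smooth analysis is unsatisfactory. We know of no earlier method with a $1/n^2$ guarantee for all symmetric norms simultaneously.

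### C. Proposed approach

We threshold the *accumulated* gradient. The analysis uses a particular feature of *i*-LET: the previous iterate has a free weight too. Since the $\ell_1$ norm is homogeneous, this removes the iterates from the usual convexity bound on the error. Only the part of the accumulated gradient that exceeds the threshold remains.

Each basis element then gives one inequality, which controls one potential function of this excess. About $\log_2D$ potentials are enough to bound the sum of its $k$ largest entries for every $k$, and hence to bound it in every symmetric norm.

Several tools are borrowed. The quadratic potential is that of Blackwell approachability [18], in its predictive form [19]. Acceleration by predicting the next gradient appears in [20], [21], and normalization by a coordinatewise sum of squares in [22]. Our main lemma is a deterministic analogue of Davis's martingale inequality [23]. Potentials derived from martingale inequalities were used for online learning in a prescribed norm in [24].

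### D. Organization of the paper

Section II collects the ingredients. Section III gives the bases and the two rates. Section IV discusses cost, lower bounds and other data terms, and Section V concludes. The proofs are in the Appendix.

## II. BASIC INGREDIENTS

We write $\theta_T(s)=\operatorname{sign}(s)\max(|s|-T,0)$ for the soft-threshold and

$$\mathbf q(\mathbf c)=2\mathbf A^{\mathrm T}(\mathbf y-\mathbf{Ac})$$

for the negative gradient of the data term. Scalar functions act componentwise. The vector $\mathbf u_{[b]}$ equals $\mathbf u$ on $I_b$ and zero elsewhere.

### A. Fitting the LET coefficients

Given basis elements $\mathbf F_1,\dots,\mathbf F_K$, we form $\mathbf c=\sum_ka_k\mathbf F_k$ in either of two ways. The *full fit*, used in [1], minimizes $J(\mathbf c)$. The *relaxed fit* minimizes the upper bound

$$\Big\|\mathbf y-\sum_ka_k\mathbf{AF}_k\Big\|_2^2+\lambda\sum_k|a_k|\,\|\mathbf F_k\|_1.\tag{4}$$

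Both minima are attained. We assume throughout that the chosen problem is solved exactly.

*Lemma 1:* The result $\mathbf c$ of either fit satisfies

$$\mathbf F_k^{\mathrm T}\mathbf q(\mathbf c)\le\lambda\|\mathbf F_k\|_1\ \text{ for all }k,\qquad \mathbf c^{\mathrm T}\mathbf q(\mathbf c)\ge\lambda\|\mathbf c\|_1.\tag{5}$$

Consequently, for every $\mathbf u\in\mathbb R^D$,

$$J(\mathbf c)-J(\mathbf u)\le\mathbf u^{\mathrm T}\mathbf q(\mathbf c)-\lambda\|\mathbf u\|_1-\|\mathbf A(\mathbf u-\mathbf c)\|_2^2.\tag{6}$$

*Proof:* See Appendix A-A. ■

### B. The accumulated gradient

Consider iterates $\mathbf c^{(n)}$, $n\ge1$, each fitted on a basis that contains $\mathbf c^{(n-1)}$. We assume that

$$J(\mathbf c^{(0)})\le J(\mathbf 0).\tag{7}$$

This holds for $\mathbf c^{(0)}=\mathbf 0$, and for any starting vector after optimal rescaling. With $\mathbf q^{(n)}=\mathbf q(\mathbf c^{(n)})$, define

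$$\mathbf s^{(n)}=\sum_{t=1}^nt\,\mathbf q^{(t)},\qquad T_n=\lambda\frac{n(n+1)}2,\qquad \boldsymbol\delta^{(n)}=n\big(\mathbf q^{(n)}-\mathbf q^{(n-1)}\big).$$

The analysis compares two nonnegative vectors, the *excess* and the *variation*:

$$\boldsymbol\xi^{(n)}=\big|\theta_{T_n}(\mathbf s^{(n)})\big|,\qquad \omega_i^{(n)}=\Big(\sum_{t=1}^n\big(\delta_i^{(t)}\big)^2\Big)^{1/2}.$$

Finally, put

$$h_n=J(\mathbf c^{(n)})-J(\mathbf c^\star),\qquad E_n=\sum_{t=1}^nt^2(h_{t-1}-h_t).$$

*Lemma 2:* We have $h_0\le\|\mathbf{Ac}^\star\|_2^2$, and there are vectors $\mathbf v^{(t)}$ such that

$$\boldsymbol\delta^{(t)}=\mathbf A^{\mathrm T}\mathbf v^{(t)},\qquad\sum_{t=1}^n\|\mathbf v^{(t)}\|_2^2\le4E_n.\tag{8}$$

Moreover, if $|\mathbf c^\star|^{\mathrm T}\boldsymbol\xi^{(n)}\le\Gamma\sqrt{E_n}$, then

$$n(n+3)\,h_n\le h_0+\tfrac94\Gamma^2.\tag{9}$$

*Proof:* See Appendix A-B. ■

### C. Bounding the variation

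The next estimate is the Gaussian argument behind the little Grothendieck inequality [25].

*Lemma 3:* For every $\mathbf u\in\mathbb R^D$,

$$|\mathbf u|^{\mathrm T}\boldsymbol\omega^{(n)}\le\sqrt{2\pi E_n}\,\Lambda(\mathbf u).$$

*Proof:* See Appendix A-C. ■

It remains to choose bases for which the variation controls the excess.

## III. ACCELERATED ITERATIVE LET

### A. Selection of the bases

At iteration $n$, we predict $\mathbf s^{(n)}$ by reusing the last gradient, and threshold the prediction:

$$\mathbf p^{(n)}=\mathbf s^{(n-1)}+n\,\mathbf q^{(n-1)},\qquad\mathbf z^{(n)}=\theta_{T_n}(\mathbf p^{(n)}).\tag{10}$$

The prediction error is $\mathbf s^{(n)}-\mathbf p^{(n)}=\boldsymbol\delta^{(n)}$.

We also use saturating versions of this threshold. Let $\ell=3+\ln D$. For a subband $b$ and a scale $\sigma>0$, let $\mathbf F_{b,\sigma}^{(n)}$ vanish outside $I_b$ and have entries

$$\operatorname{sign}\big(z_i^{(n)}\big)\min\Bigg\{1,\ \frac{\exp\big(|z_i^{(n)}|/S_i^{(n-1)}\big)-1}{\mathrm e^\ell-1}\Bigg\},\qquad i\in I_b,\tag{11}$$

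where $S_i^{(t)}=\big(\sigma^2+16(\omega_i^{(t)})^2\big)^{1/2}$. For a fixed ratio $\beta\ge2$, the scales used are

$$\Sigma_b^{(n)}=\Big\{\sigma\in\beta^{\mathbb Z}:\ \tfrac2D\|\mathbf z_{[b]}^{(n)}\|_\infty\le\sigma<\|\mathbf z_{[b]}^{(n)}\|_\infty\Big\}.\tag{12}$$

Table I lists the two resulting bases. Any other elements, such as those of [1], may be added without affecting the rates below.

**TABLE I. THE TWO BASES**

| Basis | Elements | Maximal size $K$ |
|---|---|---|
| Short | $\mathbf c^{(n-1)}$ and all $\mathbf z^{(n)}_{[b]}$ | $1+B$ |
| Multiscale | the short basis and all $\mathbf F^{(n)}_{b,\sigma}$ with $\sigma\in\Sigma_b^{(n)}$ | $1+B+B\lceil\log_\beta(D/2)\rceil$ |

> **Algorithm 1: Accelerated *i*-LET**
>
> **Input:** $\mathbf y$, $\mathbf A$, $\lambda$, and $\mathbf c^{(0)}$ satisfying (7). Set $\mathbf s^{(0)}=\boldsymbol\omega^{(0)}=\mathbf 0$.
>
> **For** $n=1,2,\dots$:
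> 1. Compute $\mathbf z^{(n)}$ by (10) and build a basis from Table I.
> 2. Obtain $\mathbf c^{(n)}$ by the full or the relaxed fit.
> 3. Compute $\mathbf q^{(n)}$ and update $\mathbf s^{(n)}$ and $\boldsymbol\omega^{(n)}$.

### B. Convergence of the scheme

The short basis controls the Euclidean norm of the excess.

*Lemma 4:* With either basis, for every $b$ and $n\ge1$,

$$\|\boldsymbol\xi_{[b]}^{(n)}\|_2\le\|\boldsymbol\omega_{[b]}^{(n)}\|_2,\qquad\|\mathbf z_{[b]}^{(n)}\|_2\le2\|\boldsymbol\omega_{[b]}^{(n)}\|_2.$$

*Proof:* See Appendix A-D. ■

*Theorem 1:* Let $\tau_1,\dots,\tau_B>0$ be any numbers such that $\|\mathbf{Au}\|_2^2\le\sum_b\|\mathbf u_{[b]}\|_2^2/\tau_b$ for all $\mathbf u$. With either basis, Algorithm 1 satisfies, for all $n\ge1$,

$$J(\mathbf c^{(n)})-J(\mathbf c^\star)\le\frac{10}{n(n+3)}\sum_{b=1}^B\frac{\|\mathbf c^\star_{[b]}\|_2^2}{\tau_b}.$$

In particular, for $B=1$, two basis elements give an error of at most $10\|\mathbf A\|_{2\to2}^2\|\mathbf c^\star\|_2^2/(n(n+3))$.

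*Proof:* See Appendix A-D. ■

The multiscale basis upgrades Lemma 4 to weak majorization. This is the main step of the paper.

*Lemma 5:* With the multiscale basis, for every $b$, $n\ge1$ and $1\le k\le|I_b|$, the sum of the $k$ largest entries of $\boldsymbol\xi^{(n)}$ in $I_b$ is at most $7\beta\ell$ times the sum of the $k$ largest entries of $\boldsymbol\omega^{(n)}$ in $I_b$.

*Proof:* See Appendix A-E. ■

*Theorem 2:* With the multiscale basis, Algorithm 1 satisfies, for all $n\ge1$ and every minimizer $\mathbf c^\star$,

$$J(\mathbf c^{(n)})-J(\mathbf c^\star)\le\frac{700\,\beta^2(3+\ln D)^2}{n(n+3)}\,\Lambda(\mathbf c^\star)^2.\tag{13}$$

By (3), $\Lambda(\mathbf c^\star)$ may be replaced by $\|\mathbf A\|_{X\to2}\|\mathbf c^\star\|_X$ for any $\mathcal G$-invariant norm.

*Proof:* See Appendix A-F. ■

These statements compare with earlier work as follows.

- The guarantee of [1] is qualitative, and those of [15], [16] with rate $1/n^2$ require smoothness. Theorem 1 treats the nonsmooth criterion, with gradients taken only at the fitted iterates. Up to a constant, it matches FISTA's bound with the best subband step sizes for the solution at hand.
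- The methods of [6], [7], [9], [10] are set up for one geometry, and [12] treats finite families. Theorem 2 covers all invariant norms in one run, including the orbit hull of $\mathbf c^\star$. No uniform convexity constant of the norm appears.
- The length of the expansion enters through $\beta$. With $m\le\log_2D$ saturating thresholds per subband, we can take $\beta=D^{1/m}$. For $D=256^2$ and $B=1$, the choice $\beta=2$ needs at most 17 elements, and $\beta=4$ at most 10.

### C. Examples

We take $B=1$ and $\beta=2$.

*1) Sparse solutions:* Let $L_k$ be the largest squared spectral norm of a submatrix of $k$ columns of $\mathbf A$. If $\mathbf c^\star$ has $k$ nonzero entries, then $\Lambda(\mathbf c^\star)^2\le L_k\|\mathbf c^\star\|_2^2$. Thus $L_k$ replaces the global Lipschitz constant, without knowledge of $k$.

*2) A case where no $\ell_p$ norm suffices:* Let $D=M^2$, and let $\mathbf A$ have unit columns and $L_k\le2$. Random sign matrices allow $k$ of order $M/\log M$ [26]. If $\mathbf c^\star$ has $k$ nonzero entries, all equal to $\pm1$, then $\Lambda(\mathbf c^\star)^2\le2k$.

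Averaging $\|\mathbf A^{\mathrm T}\mathbf r\|_1$ over unit vectors $\mathbf r$ gives $\|\mathbf A\|_{\infty\to2}\ge D\sqrt{2/(\pi M)}$. Hence

$$\|\mathbf A\|_{p\to2}\ge\max\big\{1,\sqrt{2/\pi}\,M^{3/2-2/p}\big\}.$$

Using the first term for $p\le4/3$ and the second for $p\ge4/3$, we obtain

$$\|\mathbf A\|_{p\to2}^2\|\mathbf c^\star\|_p^2\ge\tfrac2\pi k^{3/2}\qquad\text{for all }1\le p\le\infty.$$

The constant in (13) is therefore smaller than that of every $\ell_p$ geometry by a factor of order at least $\sqrt k/\log^2D$.

## IV. COST AND LIMITS

### A. Algorithm complexity

Since $\mathbf{Ac}^{(n-1)}$ is available, an iteration needs at most $K-1$ products with $\mathbf A$ and one with $\mathbf A^{\mathrm T}$. Building the basis takes $O(KD)$ operations.

Pan and Blu identify the reweighted least squares loop of the full fit as their main expense, because each pass reads image-size data. The relaxed fit needs no such loop. After one $K\times K$ Gram matrix, $K$ correlations and $K$ norms have been computed, (4) involves only these numbers. For $K=2$ it is solved by examining nine sign patterns, and an iteration uses the same number of matrix products as FISTA.

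### B. Optimality

Deterministic methods using $n$ products with $\mathbf A^{\mathrm T}\mathbf A$ have worst-case error of order at least $\|\mathbf A\|_{2\to2}^2\|\mathbf c^\star\|_2^2/n^2$, already for $\lambda=0$ and $D$ proportional to $n$ [14]. By (3), the bound (13) is thus optimal as a function of $\Lambda$ and $n$, up to logarithms, when $B$ and $\beta$ are fixed. We do not claim optimality for each norm separately. For the related $\ell_2$–$\ell_1$ matrix games, for example, methods that build a model of the matrix need fewer products than classical acceleration [27].

Could the permutations be dropped from (2), so that all weighted norms were covered too? The next theorem shows that this is impossible for deterministic methods, even at the price of any power of $\log D$.

*Theorem 3:* Let $\lambda=0$, $n\ge1$ and $D\ge1000n^9$. Consider a deterministic algorithm that receives $\mathbf A^{\mathrm T}\mathbf y$ and $\|\mathbf y\|_2$, and accesses $\mathbf A$ only through fewer than $n$ products with $\mathbf A^{\mathrm T}\mathbf A$. There is an instance with $\mathbf A^{\mathrm T}\mathbf A\succeq\mathbf I$ and column norms in $[1,\sqrt3]$ on which its output $\hat{\mathbf c}$ satisfies

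$$J(\hat{\mathbf c})-J(\mathbf c^\star)\ge\frac16\max_{\boldsymbol\epsilon\in\{\pm1\}^D}\|\mathbf A\operatorname{diag}(\boldsymbol\epsilon)\mathbf c^\star\|_2^2>0.$$

*Proof:* See Appendix A-G. ■

Algorithm 1 can be run in this model with at most $K-1$ products per iteration. The model excludes the Tikhonov inverses used in [1].

### C. Other data terms

The same algorithm applies when the data term is a convex differentiable function $f$, with $\mathbf q=-\nabla f$ and with $f(\sum_ka_k\mathbf F_k)$ as the first term of (4).

*Theorem 4:* Suppose that $J=f+\lambda\|\cdot\|_1$ and all the fitting problems have minimizers. Let $1\le p\le\infty$, and let $\nabla f$ be $L$-Lipschitz on $\mathbb R^D$ from $\ell_p$ to its dual $\ell_{p'}$. With the multiscale basis, Algorithm 1 satisfies

$$J(\mathbf c^{(n)})-J(\mathbf c^\star)\le\frac{225\,\beta^2\ell^2L\|\mathbf c^\star\|_p^2}{n^{\min\{2,\,1+2/p\}}}.$$

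*Proof:* See Appendix A-H. ■

These are the exponents of [8], obtained here for all $p$ at once. For nonquadratic $f$, a fit generally takes several evaluations of $f$ or its derivatives.

## V. CONCLUSION

One threshold of the accumulated gradient is enough to accelerate *i*-LET, and logarithmically many accelerate it in every symmetric norm. The fitted weights replace the choice of a step size and of a prox-function, and they can be computed from a $K$-dimensional surrogate.

The results are worst-case bounds in exact arithmetic. The constant in (13) has not been optimized, the bounds do not improve with a warm start, and we report no experiments. We do not know whether the factor $\log^2D$ can be reduced.

## APPENDIX A
## PROOFS AND DERIVATIONS

### A. Proof of Lemma 1

Write $\mathbf q=\mathbf q(\mathbf c)$. In either fit, increasing $a_k$ by $\varepsilon>0$ changes the data term by $-\varepsilon\mathbf F_k^{\mathrm T}\mathbf q+o(\varepsilon)$, and raises the penalty by at most $\varepsilon\lambda\|\mathbf F_k\|_1$. Optimality gives the first inequality of (5).

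Now multiply all the weights by $1+\varepsilon$. Both penalties are positively homogeneous, so stationarity at $\varepsilon=0$ shows that $\mathbf c^{\mathrm T}\mathbf q$ equals the penalty. The penalty is at least $\lambda\|\mathbf c\|_1$, which gives the second inequality. Inserting it into

$$J(\mathbf c)-J(\mathbf u)=(\mathbf u-\mathbf c)^{\mathrm T}\mathbf q-\|\mathbf A(\mathbf u-\mathbf c)\|_2^2+\lambda\|\mathbf c\|_1-\lambda\|\mathbf u\|_1\tag{14}$$

proves (6).

### B. Proof of Lemma 2

Stationarity under scaling gives $\mathbf c^{\star\mathrm T}\mathbf q(\mathbf c^\star)=\lambda\|\mathbf c^\star\|_1$. By (14), $J(\mathbf 0)-J(\mathbf c^\star)=\|\mathbf{Ac}^\star\|_2^2$, and (7) then bounds $h_0$.

Apply (6) with $\mathbf c=\mathbf c^{(t)}$ and $\mathbf u=\mathbf c^{(t-1)}$. Since $\mathbf c^{(t-1)}$ is a basis element, (5) gives

$$\|\mathbf A(\mathbf c^{(t-1)}-\mathbf c^{(t)})\|_2^2\le h_{t-1}-h_t.$$

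Thus (8) holds with $\mathbf v^{(t)}=2t\mathbf A(\mathbf c^{(t-1)}-\mathbf c^{(t)})$.

Next apply (6) with $\mathbf u=\mathbf c^\star$, multiply by $t$ and sum:

$$\sum_{t=1}^nt\,h_t\le\mathbf c^{\star\mathrm T}\mathbf s^{(n)}-T_n\|\mathbf c^\star\|_1\le|\mathbf c^\star|^{\mathrm T}\boldsymbol\xi^{(n)}\le\Gamma\sqrt{E_n}.$$

Summation by parts, with $h_t\ge0$ and $2t+1\le3t$, yields

$$E_n=h_0+\sum_{t=1}^{n-1}(2t+1)h_t-n^2h_n\le h_0+3\Gamma\sqrt{E_n}-n(n+3)h_n.$$

Since $3\Gamma\sqrt{E_n}-E_n\le9\Gamma^2/4$, we obtain (9).

### C. Proof of Lemma 3

Let $\mathbf g=\sum_{t\le n}\gamma_t\mathbf v^{(t)}$, where the $\gamma_t$ are independent standard Gaussians. Then $(\mathbf A^{\mathrm T}\mathbf g)_i$ is a centered Gaussian with standard deviation $\omega_i^{(n)}$. For a suitable sign vector $\boldsymbol\epsilon$ depending on $\mathbf g$,

$$|\mathbf u|^{\mathrm T}|\mathbf A^{\mathrm T}\mathbf g|=\mathbf g^{\mathrm T}\mathbf A\operatorname{diag}(\boldsymbol\epsilon)\mathbf u\le\Lambda(\mathbf u)\|\mathbf g\|_2.$$

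Taking expectations and using (8) gives $\sqrt{2/\pi}\,|\mathbf u|^{\mathrm T}\boldsymbol\omega^{(n)}\le2\sqrt{E_n}\,\Lambda(\mathbf u)$.

### D. Proofs of Lemma 4 and Theorem 1

We first show how a basis element controls a potential. Let $\psi$ be convex and continuously differentiable on $\mathbb R$, and zero on $(-\infty,0]$. The function

$$\Psi(\mathbf s,T)=\sum_{i\in I_b}\psi(|s_i|-T)$$

is jointly convex. Its gradient at $(\mathbf p^{(t)},T_t)$ is $(\mathbf F,-\|\mathbf F\|_1)$, where $F_i=\operatorname{sign}(p_i^{(t)})\psi'(|p_i^{(t)}|-T_t)$ on $I_b$ and $F_i=0$ elsewhere. Convexity gives

$$\Psi(\mathbf s^{(t-1)},T_{t-1})\ge\Psi(\mathbf p^{(t)},T_t)-t\,\mathbf F^{\mathrm T}\mathbf q^{(t-1)}+t\lambda\|\mathbf F\|_1.$$

If $\mathbf F$ belongs to the basis at iteration $t$, then $\lambda\|\mathbf F\|_1\ge\mathbf F^{\mathrm T}\mathbf q^{(t)}$ by (5), and therefore

$$\Psi(\mathbf p^{(t)},T_t)+\mathbf F^{\mathrm T}\boldsymbol\delta^{(t)}\le\Psi(\mathbf s^{(t-1)},T_{t-1}).\tag{15}$$

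The argument is unchanged if $\psi$ depends on $i$.

Take $\psi(x)=\frac12\max(x,0)^2$, so that $\mathbf F=\mathbf z^{(t)}_{[b]}$. The soft-threshold is 1-smooth in the sense that

$$\Psi(\mathbf s^{(t)},T_t)\le\Psi(\mathbf p^{(t)},T_t)+\mathbf F^{\mathrm T}\boldsymbol\delta^{(t)}+\tfrac12\|\boldsymbol\delta^{(t)}_{[b]}\|_2^2,$$

because $\nabla_{\mathbf s}\Psi$ is 1-Lipschitz. Together with (15), this gives

$$\|\boldsymbol\xi^{(t)}_{[b]}\|_2^2\le\|\mathbf z^{(t)}_{[b]}+\boldsymbol\delta^{(t)}_{[b]}\|_2^2\le\|\boldsymbol\xi^{(t-1)}_{[b]}\|_2^2+\|\boldsymbol\delta^{(t)}_{[b]}\|_2^2.$$

By induction from $\boldsymbol\xi^{(0)}=\mathbf 0$, the right side is at most $\|\boldsymbol\omega^{(t)}_{[b]}\|_2^2$. This proves the first claim of Lemma 4. The second follows from the triangle inequality and $|\boldsymbol\delta^{(t)}|\le\boldsymbol\omega^{(t)}$.

For Theorem 1, transposing the hypothesis gives $\sum_b\tau_b\|(\mathbf A^{\mathrm T}\mathbf v)_{[b]}\|_2^2\le\|\mathbf v\|_2^2$ for all $\mathbf v$. By (8), $\sum_b\tau_b\|\boldsymbol\omega^{(n)}_{[b]}\|_2^2\le4E_n$. Put $R^2=\sum_b\|\mathbf c^\star_{[b]}\|_2^2/\tau_b$. Lemma 4 and the Cauchy–Schwarz inequality give

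$$|\mathbf c^\star|^{\mathrm T}\boldsymbol\xi^{(n)}\le\sum_b\|\mathbf c^\star_{[b]}\|_2\|\boldsymbol\omega^{(n)}_{[b]}\|_2\le2R\sqrt{E_n}.$$

We conclude by (9), with $\Gamma=2R$ and $h_0\le R^2$.

### E. Proof of Lemma 5

*1) The potential:* Put $\kappa=\mathrm e^\ell-1\ge19D$, and define

$$\varphi(x)=\begin{cases}0,&x\le0,\\(\mathrm e^x-1-x)/\kappa,&0\le x\le\ell,\\\varphi(\ell)+x-\ell,&x\ge\ell.\end{cases}$$

This function is convex and continuously differentiable. It satisfies $0\le\varphi'\le1$, $\varphi(x)\ge x-\ell$, and $\varphi''\le2$ away from $0$ and $\ell$.

Moreover, $\varphi(x)/x^2$ is nondecreasing on $(0,\ell+1]$. On $(0,\ell]$ this follows from the power series. On $[\ell,\ell+1]$ it follows from $2\varphi(x)\le2(1+x-\ell)\le x=x\varphi'(x)$, where we used $\ell\ge3$.

For $T\ge0$ and $S>0$, set

$$U(s,T,S)=S\,\varphi\big((|s|-T)/S\big).$$

Since $\varphi$ is convex and vanishes on $(-\infty,0]$, $U$ is nonincreasing in $S$. The entries (11) are exactly $\partial_sU(p_i^{(n)},T_n,S_i^{(n-1)})$.

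*2) A scalar inequality:* For $p,\delta\in\mathbb R$, let $S'=\sqrt{S^2+16\delta^2}$ and

$$r=U(p+\delta,T,S')-U(p,T,S)-\delta\,\partial_sU(p,T,S).$$

We claim that

$$r\le S'-S,\qquad\text{and}\qquad r\le\frac{S'-S}{2\kappa}\ \text{ if }S'\le2S.\tag{16}$$

Let $r_0$ be the same expression with $S$ in place of $S'$. It is a Taylor remainder in $s$, and $r\le r_0$. The bounds on $\varphi'$ and $\varphi''$ give $r_0\le\min\{2|\delta|,\delta^2/S\}$. On the other hand,

$$S'-S=\frac{16\delta^2}{S+S'}\ge\frac{16\delta^2}{2S+4|\delta|}\ge\frac83\min\{|\delta|,\delta^2/S\}.$$

This proves the first claim.

Suppose now that $S'\le2S$. Then $|\delta|<S/2$ and $\delta^2/S\le3(S'-S)/16$. Put $x=(|p+\delta|-T)/S$. As $s$ runs from $p$ to $p+\delta$, the argument $(|s|-T)/S$ stays within $1/2$ of $x$. If $x>\ell+1$, then $r_0=0$ and we are done.

Otherwise, let $\bar x$ be the point of $[0,\ell]$ nearest to $x$. Since $2\bar x\le\mathrm e^{\bar x}$, we have $\mathrm e^{\bar x}\le2\kappa\varphi(\bar x)+2$. Along the segment, therefore,

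$$\varphi''\le\mathrm e^{\bar x+1/2}/\kappa\le4\big(\varphi(x)+1/\kappa\big).$$

It follows that

$$r_0\le\frac{2\delta^2}S\Big(\varphi(x)+\frac1\kappa\Big)\le\frac{S'-S}2\Big(\varphi(x)+\frac1\kappa\Big).$$

The monotonicity of $\varphi(x)/x^2$ gives $\varphi(xS/S')\le(S/S')^2\varphi(x)$, which is also true for $x\le0$. Hence

$$r_0-r=S\varphi(x)-S'\varphi(xS/S')\ge\frac S{S'}(S'-S)\varphi(x)\ge\frac{S'-S}2\varphi(x).$$

Subtracting the last two displays proves the second claim.

*3) Choice of the scale:* Fix $b$, $n$ and $k$, and write $\boldsymbol\omega=\boldsymbol\omega^{(n)}_{[b]}$. Let $\Omega$ be the sum of its $k$ largest entries. If $\Omega=0$, the result follows from Lemma 4. Otherwise choose $\sigma\in\beta^{\mathbb Z}$ with

$$4\Omega/k\le\sigma<4\beta\Omega/k.$$

Since $\Omega/k\ge\|\boldsymbol\omega\|_1/D$, Lemma 4 gives, for all $t\le n$,

$$\sigma\ge\frac4D\|\boldsymbol\omega\|_1\ge\frac2D\|\mathbf z^{(t)}_{[b]}\|_\infty.\tag{17}$$

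Let $t_0$ be the last $t\in\{1,\dots,n\}$ with $\|\mathbf z^{(t)}_{[b]}\|_\infty\le\sigma$, or $t_0=0$ if there is none. By (12) and (17), $\mathbf F^{(t)}_{b,\sigma}$ belongs to the basis whenever $t_0<t\le n$.

*4) Summation:* Define

$$\Phi_t=\sum_{i\in I_b}U\big(s_i^{(t)},T_t,S_i^{(t)}\big),$$

so that $\Phi_0=0$. Let $r_i^{(t)}$ be the quantity $r$ of step 2 for $(p,\delta,T,S)=(p_i^{(t)},\delta_i^{(t)},T_t,S_i^{(t-1)})$. The corresponding $S'$ is $S_i^{(t)}$. For $t_0<t\le n$, inequality (15) with $\psi_i(x)=S_i^{(t-1)}\varphi(x/S_i^{(t-1)})$ gives

$$\Phi_t\le\Phi_{t-1}+\sum_{i\in I_b}r_i^{(t)}.$$

If $t_0\ge1$, then at $t=t_0$ we have $|p_i^{(t)}|-T_t\le\sigma\le S_i^{(t-1)}$ on $I_b$. At the predicted point, therefore, $U\le\sigma\varphi(1)\le\sigma/\kappa$ and $|\partial_sU|\le\varphi'(1)\le2/\kappa$. Using (17),

$$\Phi_{t_0}\le\frac{D\sigma+2\|\boldsymbol\omega\|_1}\kappa+\sum_{i\in I_b}r_i^{(t_0)}\le\frac{3D\sigma}{2\kappa}+\sum_{i\in I_b}r_i^{(t_0)}.$$

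We now sum the remainders over $\max(t_0,1)\le t\le n$, one coordinate at a time.

- If $\omega_i\le\sigma/4$, then $\sigma\le S_i^{(t)}\le2\sigma$ for all $t\le n$. By the second part of (16), the sum is at most $\sigma/(2\kappa)$.
- If $\omega_i>\sigma/4$, the first part of (16) bounds the sum by $S_i^{(n)}-\sigma\le4\omega_i$. Such an entry exceeds $\Omega/k$, so it is among the $k$ largest. These coordinates contribute at most $4\Omega$ in total.

Consequently,

$$\Phi_n\le\frac{2D\sigma}\kappa+4\Omega\le\Big(\frac\beta2+4\Big)\Omega.$$

Finally, $\varphi(x)\ge\max(x-\ell,0)$ gives $\xi_i^{(n)}\le U(s_i^{(n)},T_n,S_i^{(n)})+\ell S_i^{(n)}$, and $S_i^{(n)}\le\sigma+4\omega_i$. For any set $P\subset I_b$ of $k$ indices,

$$\sum_{i\in P}\xi_i^{(n)}\le\Phi_n+\ell(k\sigma+4\Omega)\le\Big(\frac\beta2+4+4\beta\ell+4\ell\Big)\Omega\le7\beta\ell\,\Omega,$$

because $\beta\ge2$ and $\ell\ge3$.

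### F. Proof of Theorem 2

Choose $\boldsymbol\Pi\in\mathcal G$ so that $|\boldsymbol\Pi\mathbf c^\star|$ is ordered like $\boldsymbol\omega^{(n)}$ within each subband. The rearrangement inequality, summation by parts and Lemma 5, applied in each subband, give

$$|\mathbf c^\star|^{\mathrm T}\boldsymbol\xi^{(n)}\le7\beta\ell\,|\boldsymbol\Pi\mathbf c^\star|^{\mathrm T}\boldsymbol\omega^{(n)}.\tag{18}$$

Since $\Lambda(\boldsymbol\Pi\mathbf c^\star)=\Lambda(\mathbf c^\star)$, Lemma 3 allows us to take $\Gamma=7\sqrt{2\pi}\,\beta\ell\,\Lambda(\mathbf c^\star)$ in (9). We have $h_0\le\Lambda(\mathbf c^\star)^2$ and $1+\frac{441}2\pi\beta^2\ell^2\le700\beta^2\ell^2$, which proves (13).

### G. Proof of Theorem 3

*1) Construction:* We answer the queries adversarially, in the manner of [14]. Announce $\mathbf A^{\mathrm T}\mathbf y=\mathbf 1$ and $\|\mathbf y\|_2^2=D$. Let $\mathbf x_1,\dots,\mathbf x_{n-1}$ be the queries, padded with zeros if necessary, and let $\mathbf x_n=\hat{\mathbf c}$. Set $m=18n^4$, $\mathbf x_0=\boldsymbol\pi_0=\mathbf 1$ and $\mathbf f_0=\mathbf 0$.

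Once $\mathbf x_j$ is known, $1\le j\le n$, choose a vertex $\mathbf f_j$ of the polytope

$$\Big\{\mathbf f:\ \mathbf 0\le\mathbf f\le\boldsymbol\pi_{j-1},\quad\mathbf f^{\mathrm T}\mathbf x_k=\frac{\boldsymbol\pi_{j-1}^{\mathrm T}\mathbf x_k}{m-j+1}\ \text{ for }0\le k\le j\Big\}.$$

The polytope is nonempty, as it contains $\boldsymbol\pi_{j-1}/(m-j+1)$. Put $\boldsymbol\pi_j=\boldsymbol\pi_{j-1}-\mathbf f_j$ and $\mathbf d_j=\mathbf f_j-\mathbf f_{j-1}$. For $j<n$, answer the query with $\mathbf x_j+\sum_{l\le j}\mathbf d_l\mathbf d_l^{\mathrm T}\mathbf x_j$.

For $j\ge1$ and $k\le j$, the constraints give

$$\boldsymbol\pi_j^{\mathrm T}\mathbf x_k=(m-j)\,\mathbf f_j^{\mathrm T}\mathbf x_k.\tag{19}$$

Hence $\mathbf d_{j+1}^{\mathrm T}\mathbf x_k=0$ for $1\le j<n$ and $k\le j$. All the answers are therefore those of the matrix

$$\mathbf Q=\mathbf I+\sum_{j=1}^n\mathbf d_j\mathbf d_j^{\mathrm T}.$$

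The case $k=0$ also gives $\|\mathbf f_j\|_1=D/m$ for $1\le j\le n$. To realize the data, let $\mathbf A$ be $\mathbf Q^{1/2}$ with a zero row appended. Let $\mathbf y$ be $\mathbf Q^{-1/2}\mathbf 1$ with one entry appended so that $\|\mathbf y\|_2^2=D$.

The $\mathbf f_j$ are nonnegative and their sum is at most $\mathbf 1$, so

$$\sum_jd_{j,i}^2\le2\sum_jf_{j,i}^2\le2\sum_jf_{j,i}\le2.$$

Thus $1\le Q_{ii}\le3$. Summing over $i$ gives $\|\mathbf Q\|_{2\to2}\le1+2nD/m$.

*2) The output:* Since $\mathbf f_j=\sum_{l\le j}\mathbf d_l$, every $\mathbf x$ satisfies

$$|\mathbf f_j^{\mathrm T}\mathbf x|\le\sqrt n\,\|\mathbf{Ax}\|_2.\tag{20}$$

From $\mathbf 1=\boldsymbol\pi_n+\sum_j\mathbf f_j$, (19) and (20), we get $\mathbf 1^{\mathrm T}\hat{\mathbf c}\le m\sqrt n\,\|\mathbf A\hat{\mathbf c}\|_2$. Therefore

$$J(\mathbf 0)-J(\hat{\mathbf c})=2\,\mathbf 1^{\mathrm T}\hat{\mathbf c}-\|\mathbf A\hat{\mathbf c}\|_2^2\le m^2n=324n^9\le0.4D.$$

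*3) The minimizer:* Let $Z$ be the union of the supports of the $\mathbf f_j$. A vertex $\mathbf f_j$ has at most $j+1$ entries strictly between their bounds. Thus $\boldsymbol\pi_n$ has at most $\sum_j(j+1)\le2n^2$ entries in $(0,1)$, and

$$\mathbf 1_Z=\sum_j\mathbf f_j+\boldsymbol\rho,$$

where $\boldsymbol\rho$ has at most $2n^2$ nonzero entries, all in $(0,1)$. In particular, $|Z|\le nD/m+2n^2\le D/10$.

The matrix $\mathbf Q$ is block diagonal and equals the identity outside $Z$. Hence $\mathbf c^\star=\mathbf 1_{Z^c}+\mathbf w$, where $\mathbf w=\mathbf Q^{-1}\mathbf 1_Z$ is supported in $Z$. It follows that $J(\mathbf 0)-J(\mathbf c^\star)=\|\mathbf{Ac}^\star\|_2^2\ge0.9D$, so that

$$J(\hat{\mathbf c})-J(\mathbf c^\star)\ge D/2.$$

By (20) and $\|\mathbf w\|_2\le\|\mathbf{Aw}\|_2$,

$$\|\mathbf{Aw}\|_2^2=\mathbf 1_Z^{\mathrm T}\mathbf w\le(n^{3/2}+\sqrt2\,n)\|\mathbf{Aw}\|_2,$$

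whence $\|\mathbf w\|_2^2\le9n^3$. For every sign vector $\boldsymbol\epsilon$,

$$\|\mathbf A\operatorname{diag}(\boldsymbol\epsilon)\mathbf c^\star\|_2^2\le D+9n^3\Big(1+\frac{2nD}m\Big)=2D+9n^3\le3D.$$

Comparing this with the error $D/2$ completes the proof.

### H. Proof of Theorem 4

The proof of (5) uses only differentiability of the data term. Lemmas 4 and 5 use only (5), so (18) remains valid. For a convex function with $L$-Lipschitz gradient, the standard inequality

$$\frac{\|\mathbf q(\mathbf u)-\mathbf q(\mathbf c)\|_{p'}^2}{2L}\le f(\mathbf u)-f(\mathbf c)+(\mathbf u-\mathbf c)^{\mathrm T}\mathbf q(\mathbf c)\le\frac L2\|\mathbf u-\mathbf c\|_p^2$$

bounds the term that replaces $\|\mathbf A(\mathbf u-\mathbf c)\|_2^2$ in (6) and (14). The argument of Appendix A-B then gives (9), together with

$$h_0\le\frac L2\|\mathbf c^\star\|_p^2,\qquad\sum_{t\le n}\|\boldsymbol\delta^{(t)}\|_{p'}^2\le2LE_n.$$

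Let $\alpha=\max(0,1-2/p)$. Then

$$\|\boldsymbol\omega^{(n)}\|_{p'}^2\le n^\alpha\sum_{t\le n}\|\boldsymbol\delta^{(t)}\|_{p'}^2.$$

For $p'\ge2$, this is the triangle inequality in $\ell_{p'/2}$. For $p'<2$, it follows from $\|\boldsymbol\omega^{(n)}\|_{p'}^{p'}\le\sum_t\|\boldsymbol\delta^{(t)}\|_{p'}^{p'}$ and Hölder's inequality.

By (18), we may take $\Gamma=7\beta\ell\sqrt{2Ln^\alpha}\,\|\mathbf c^\star\|_p$ in (9). The result follows from $\frac12+\frac{441}2\beta^2\ell^2n^\alpha\le225\beta^2\ell^2n^\alpha$.

## REFERENCES

[1] H. Pan and T. Blu, "An iterative linear expansion of thresholds for ℓ₁-based image restoration," *IEEE Trans. Image Process.*, vol. 22, no. 9, 2013.

[2] T. Blu and F. Luisier, "The SURE-LET approach to image denoising," *IEEE Trans. Image Process.*, vol. 16, no. 11, 2007.

[3] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, no. 1, 2009.

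[4] C. Vonesch and M. Unser, "A fast thresholded Landweber algorithm for wavelet-regularized multidimensional deconvolution," *IEEE Trans. Image Process.*, vol. 17, no. 4, 2008.

[5] İ. Bayram and I. Selesnick, "A subband adaptive iterative shrinkage/thresholding algorithm," *IEEE Trans. Signal Process.*, vol. 58, no. 3, 2010.

[6] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, no. 1, 2005.

[7] A. d'Aspremont, C. Guzmán, and M. Jaggi, "Optimal affine-invariant smooth minimization algorithms," *SIAM J. Optim.*, vol. 28, no. 3, 2018.

[8] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, no. 1, 2015.

[9] A. Ene, H. L. Nguyen, and A. Vladu, "Adaptive gradient methods for constrained convex optimization and variational inequalities," in *Proc. AAAI*, 2021.

[10] D. Kovalev, "SGD with adaptive preconditioning: Unified analysis and momentum acceleration," arXiv:2506.23803, 2025.

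[11] D. Garber, "First-order sparse convex optimization: Better rates with sparse updates," arXiv:2506.19075, 2025.

[12] "The radiant dissent of gradient descent methods," arXiv:2612.12891, 2026.

[13] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013.

[14] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] G. Narkiss and M. Zibulevsky, "Sequential subspace optimization method for large-scale unconstrained problems," Technion, Tech. Rep., 2005.

[16] Y. Drori and A. B. Taylor, "Efficient first-order methods for convex minimization: A constructive approach," *Math. Program.*, vol. 184, 2020.

[17] M. Zibulevsky, "Speeding-up convergence via sequential subspace optimization: Current state and future directions," arXiv:1401.0159.

[18] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

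[19] G. Farina, C. Kroer, and T. Sandholm, "Faster game solving via predictive Blackwell approachability: Connecting regret matching and mirror descent," in *Proc. AAAI*, 2021.

[20] J.-K. Wang and J. Abernethy, "Acceleration through optimistic no-regret dynamics," in *Proc. NeurIPS*, 2018.

[21] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," in *Proc. ICML*, 2019.

[22] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[23] B. Davis, "On the integrability of the martingale square function," *Israel J. Math.*, vol. 8, 1970.

[24] D. J. Foster, A. Rakhlin, and K. Sridharan, "ZigZag: A new approach to adaptive online learning," in *Proc. COLT*, 2017.

[25] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, no. 2, 2012.

[26] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, no. 3, 2008.

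[27] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," preprint, 2026.
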